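# On scaled stopping criteria for a safeguarded augmented Lagrangian method beyond the error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safeguarded augmented Lagrangian methods may be stopped by a test in which the gradient of the Lagrangian is divided by the norm of the multiplier estimate. The known Karush-Kuhn-Tucker (KKT) guarantees for this test rest on conditions that keep the estimates bounded. We go beyond them by taking into account how fast the tolerances decrease. Consider $C^1$ data, a closed convex abstract set and subproblem tolerances $\varepsilon_k=o(\rho_k^{-a})$, where $\rho_k$ is the penalty parameter. For each $a\in[0,1]$ we find the weakest constraint qualification under which a feasible limit point is KKT for every objective. If $a\ge1/2$ and the constraints are definable or convex, the non-scaled residual also vanishes at feasible limit points, with no constraint qualification. In the convex case the weakest qualification is then Guignard's. When bounds are kept in the subproblems, the error bound condition alone does not ensure KKT limit points, but for constraints with Lipschitz gradients it does if $a\ge2/3$. Both exponents are optimal. Finally, for definable, convex or error-bounded constraints, and iterates in a compact set free of infeasible stationary points, we give the sharp ratio of optimality to feasibility tolerance below which scaled termination is asymptotically reliable.

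**Keywords:** Nonlinear optimization, Augmented Lagrangian methods, Scaled stopping criteria, Strict constraint qualifications, Łojasiewicz inequality.

## 1 Introduction

We study the problem

$$\text{Minimize } f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\le0,\quad x\in X. \tag{NLP}$$

Throughout, $f:\mathbb R^n\to\mathbb R$ and $c=(h,g):\mathbb R^n\to\mathbb R^m\times\mathbb R^p$ are of class $C^1$, the set $X$ is closed and convex, and $\Omega\neq\emptyset$ is the feasible set. Multipliers $y=(\lambda,\mu)$ lie in $Y=\mathbb R^m\times\mathbb R^p_+$, and the Lagrangian is $L(x,y)=f(x)+\langle y,c(x)\rangle$.

**Definition 1.** *A point $x^*\in\Omega$ is a* KKT point *if $-\nabla f(x^*)$ belongs to*

$$K(x^*)=\{\nabla c(x^*)y\mid y=(\lambda,\mu)\in Y,\ \mu_j=0\text{ if }g_j(x^*)<0\}+N_X(x^*).$$

Solvers such as IPOPT [18] test the KKT conditions after scaling them by the size of the multipliers. Andreani, Haeser, Schuverdt, Secchin and Silva [6] brought this test to the safeguarded augmented Lagrangian method ALGENCAN [1]. They described its limit points by a sequential condition called Scaled-PAKKT. Their main result [6, Theorem 2] is that the weakest constraint qualification (CQ) making every such point KKT is

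$$\text{quasi-normality}\quad\text{or}\quad K(x^*)=\mathbb R^n. \tag{1}$$

Birgin, Haeser and Martínez [11] then proposed scaling the subproblem test as well.

Quasi-normality works because it bounds the multiplier estimates. Boundedness was later proved under relaxed quasi-normality [5], also with lower-level constraints [2]. When all constraints are penalized and have locally Lipschitz gradients, Andreani, Haeser, Prado and Secchin [4] showed that this condition is equivalent to a Polyak-Łojasiewicz inequality and to the error bound condition. They also showed that no weaker CQ bounds the estimates. See [16] for locally Lipschitz composite objectives. Arguments based on boundedness therefore end at the error bound, although the non-scaled method also reaches KKT points under CQs that allow unbounded estimates [3, 7].

We close this gap by using the rate at which the tolerance $\varepsilon_k$ of the scaled subproblem test decreases. Suppose that $\rho_k^a\varepsilon_k\to0$, where $\rho_k$ is the penalty parameter and $a\in[0,1]$. For $a=0$ this is the usual requirement $\varepsilon_k\to0$. For $a>0$ it is an extra requirement, but one that the user controls. We prove the following about feasible limit points.

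1. For each $a$ we identify the weakest CQ making them KKT for all objectives (Theorems 2 and 5). It is implied by (1) and becomes weaker as $a$ grows.
2. If $a\ge1/2$ and the constraints are definable or convex, the non-scaled residual tends to zero with no CQ (Theorems 1 and 3). For convex constraints the weakest CQ is then Guignard's (Theorem 4). For definable constraints with $X=\mathbb R^n$ it is the same as for the non-scaled method.
3. When $X$ is a box, the error bound does not ensure KKT limit points, even without scaling (Example 2). For any $X$, it does so if $\nabla c$ is locally Lipschitz and $a\ge2/3$ (Theorem 4).

We also treat fixed tolerances, for the same classes of constraints and iterates in a compact set without infeasible stationary points. There the stopping rule itself enforces the order $1/2$, provided the subproblems are solved to the final optimality tolerance and its ratio to the feasibility tolerance is below an explicit constant (Theorem 6). The exponents and the constant are optimal.

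Several ideas come from earlier work. Weakest CQs defined through limits of cones are due to [7, 8], and to [3] for the non-scaled method. The case $a=0$, $X=\mathbb R^n$ of our results is close to [4]. Łojasiewicz inequalities for the infeasibility were used in [9] to obtain complementarity, and in [10, 12] to discuss scaled and non-scaled termination of two-phase methods. Tolerances given by powers of the penalty parameter appear in [14].

Section 2 introduces the sequential condition and its weakest CQ. Section 3 applies them to the method. Section 4 contains the examples showing sharpness, and Section 5 concludes.

**Notation.** Vector norms are Euclidean and matrix norms are spectral. The columns of $\nabla c(x)$ are the constraint gradients. The projection onto a closed convex set $S$ and its normal cone are $P_S$ and $N_S$. We write

$$r(x)=\|P_Y(c(x))\|=\|(h(x),g(x)_+)\|,\qquad \pi(x,v)=\|P_X(x-v)-x\|.$$

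Where $r>0$, the function $r$ is $C^1$, with $\nabla r=\nabla c\,P_Y(c)/r$ and $\|\nabla r\|\le\|\nabla c\|$.

## 2 The Scaled-AL condition

The function $\pi$ is continuous, and it is $1$-Lipschitz in $v$. For $x,u\in X$ and $t\ge1$ it satisfies the standard inequalities

$$\pi(x,v)\le\pi(x,tv)\le t\,\pi(x,v), \tag{2}$$

$$\langle v,x-u\rangle\le\pi(x,v)\,(\|v\|+\|x-u\|). \tag{3}$$

To see this, let $e=x-P_X(x-v)$, so that $e-v\in N_X(x-e)$. Expanding $\langle e-v,u-x+e\rangle\le0$ gives (3). If $\tilde e$ is the vector corresponding to $tv$, monotonicity of $N_X$ gives $\langle te-\tilde e,\tilde e-e\rangle\ge0$. Hence $(\|\tilde e\|-\|e\|)(\|\tilde e\|-t\|e\|)\le0$, which is (2).

Given $x^k\in X$, $\rho_k>0$ and $\bar y^k\in Y$, we always write

$$\begin{gathered}y^k=P_Y(\bar y^k+\rho_kc(x^k)),\qquad \delta_k=\max\{1,\|y^k\|\},\qquad r_k=r(x^k),\\ v^k=\nabla_xL(x^k,y^k)/\delta_k,\qquad \pi_k=\pi(x^k,v^k).\end{gathered} \tag{4}$$

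Thus $\pi_k$ is the scaled residual of [6]. By (2), using other norms changes it only by bounded factors.

**Definition 2.** *An* AL sequence *at $x^*\in\Omega$ is a sequence as in (4) with $x^k\to x^*$, $\rho_k\to\infty$ and $\{\bar y^k\}$ bounded. For $a\in[0,1]$, it is a* Scaled-AL($a$) sequence *if $\rho_k^a\pi_k\to0$. In that case $x^*$ is a* Scaled-AL($a$) point.

A KKT point with multiplier $y$ is Scaled-AL($a$) for all $a$: take $x^k=x^*$ and $\bar y^k=y$. So is a strict local minimizer. Indeed, it is a limit of local minimizers of $f+\rho_kr^2/2$ on $X$, and these have $\pi_k=0$ with $\bar y^k=0$.

**Lemma 1.** *In (4), let $\{x^k\}$ be bounded and $\|\bar y^k\|\le D$.*

1. *We have $\big|\|y^k\|-\rho_kr_k\big|\le D$, and $\{v^k\}$ is bounded.*
2. *If $\delta_k\to\infty$, then $r_k>0$ and $\langle y^k,c(x^k)\rangle\ge0$ for large $k$. Moreover, $\delta_k/(\rho_kr_k)\to1$ and $v^k=\nabla r(x^k)+O(1/\delta_k)$.*
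3. *If an AL sequence at $x^*$ has $\pi_k\to0$ and $\delta_k\not\to\infty$, then $x^*$ is KKT.*

*Proof.* Since $P_Y$ is nonexpansive and positively homogeneous, $y^k=\rho_kP_Y(c(x^k))+b^k$ with $\|b^k\|\le D$. Also $\|v^k\|\le\|\nabla f(x^k)\|+\|\nabla c(x^k)\|$. This proves item 1.

If $\delta_k\to\infty$, then $\delta_k=\rho_kr_k+O(1)$ and $\nabla_xL(x^k,y^k)=\rho_kr_k\nabla r(x^k)+O(1)$. In addition, $\rho_k\langle y^k,c(x^k)\rangle=\|y^k\|^2-\langle y^k,\bar y^k\rangle$. Item 2 follows.

For item 3, note that $\mu^k_j=0$ for large $k$ whenever $g_j(x^*)<0$. Now pass to the limit along a convergent subsequence of $\{y^k\}$. □

The next property decides whether the scaled test carries any information.

**Definition 3.** *For $a\in[0,1)$, the* projected Łojasiewicz inequality PLI($a$) *holds at $x^*\in\Omega$ if there is $\sigma>0$ such that*

$$\pi(x,\nabla r(x))\ge\sigma\,r(x)^{a/(1-a)}\quad\text{for all }x\in X\setminus\Omega\text{ near }x^*.$$

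*By convention,* PLI(1) *always holds.*

For $X=\mathbb R^n$, PLI(0) is the Polyak-Łojasiewicz inequality of [4].

**Theorem 1.** *Let $x^*\in\Omega$ and $a\in[0,1]$.*

1. *If* PLI($a$) *holds at $x^*$, every Scaled-AL($a$) sequence at $x^*$ satisfies $\delta_k\pi_k\to0$, and hence $\pi(x^k,\nabla_xL(x^k,y^k))\to0$. Under* PLI(0), *$\{y^k\}$ is bounded.*
2. *If* PLI($a$) *fails at $x^*$, then $x^*$ is a Scaled-AL($a$) point for every $C^1$ objective.*

*Proof.* For $a<1$ put $\beta=a/(1-a)$.

*Item 1.* If $a=1$, then $\delta_k\pi_k\le(1+D+\rho_kr_k)\pi_k\to0$. Let $a<1$. Along any subsequence with $\delta_k\to\infty$, Lemma 1 gives

$$\sigma r_k^\beta\le\pi(x^k,\nabla r(x^k))\le\pi_k+O(1/\delta_k). \tag{5}$$

For $a=0$ this is impossible, so $\{\delta_k\}$ is bounded and $\delta_k\pi_k\to0$.

For $0<a<1$, suppose that $\delta_k\pi_k$ stays away from zero along a subsequence. There $\delta_k\to\infty$ and $1/\delta_k=O(\pi_k)$, so (5) gives $r_k=O(\pi_k^{1/\beta})$. Since $1+1/\beta=1/a$,

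$$\delta_k\pi_k=O(\rho_kr_k\pi_k)=O\big((\rho_k^a\pi_k)^{1/a}\big)\to0,$$

a contradiction. The claim on the non-scaled residual follows from (2).

*Item 2.* Here $a<1$, and there are $x^k\to x^*$ in $X\setminus\Omega$ with $\pi(x^k,\nabla r(x^k))\le r_k^\beta/k$. Take $\bar y^k=0$ and $\rho_k=k\,r_k^{-1-\beta}$. For large $k$ we have $\delta_k=k\,r_k^{-\beta}$, so $\pi_k=O(r_k^\beta/k)$ by Lemma 1. As $\rho_k^a=k^ar_k^{-\beta}$, we obtain $\rho_k^a\pi_k=O(k^{a-1})\to0$. □

To pass from a vanishing residual to the KKT conditions we use a cone-continuity property, in the spirit of [3, 7, 8]. The projected gradient produces a normal vector at a point near $x^k$, not at $x^k$ itself, and the definition must allow for this.

**Definition 4.** *Let $C_a(x^*)$ be the set of limits of $\nabla c(x^k)y^k+\nu^k$, taken over all AL sequences at $x^*$ and all $z^k\in X$, $\nu^k\in N_X(z^k)$ such that*

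$$(\rho_k^a+\delta_k)\,\|x^k-z^k\|\to0.$$

*The point $x^*$ is* $a$-regular *if $C_a(x^*)\subset K(x^*)$.*

This property does not involve $f$. When $X=\mathbb R^n$ it does not depend on $a$ either. In that case $-\nabla f(x^*)\in C_a(x^*)$ means that $\nabla_xL(x^k,y^k)\to0$ along some AL sequence. So $a$-regularity is then exactly what the non-scaled test requires (compare [3]), and it follows from the cone-continuity property of [7].

Our replacement for (1) is

$$\big[\ \text{PLI}(a)\ \text{ and }\ a\text{-regularity}\ \big]\quad\text{or}\quad K(x^*)=\mathbb R^n. \tag{6}$$

We call this condition CQ($a$).

**Theorem 2.** *Let $x^*\in\Omega$ and $a\in[0,1]$. If $x^*$ is a Scaled-AL($a$) point satisfying* CQ($a$), *then it is KKT. If* CQ($a$) *fails at $x^*$, there is a $C^1$ objective for which $x^*$ is Scaled-AL($a$) but not KKT.*

*Proof.* If $K(x^*)=\mathbb R^n$, the first claim is trivial. Otherwise PLI($a$) and $a$-regularity hold. Take a Scaled-AL($a$) sequence and put

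$$z^k=P_X(x^k-v^k),\qquad \nu^k=\delta_k(x^k-v^k-z^k)\in N_X(z^k).$$

Then $\|x^k-z^k\|=\pi_k$, and $(\rho_k^a+\delta_k)\pi_k\to0$ by Theorem 1. Therefore

$$\nabla c(x^k)y^k+\nu^k=\delta_k(x^k-z^k)-\nabla f(x^k)\to-\nabla f(x^*),$$

and $-\nabla f(x^*)\in C_a(x^*)\subset K(x^*)$.

Now let CQ($a$) fail, so that $K(x^*)\ne\mathbb R^n$. If PLI($a$) fails, choose $w\notin K(x^*)$ and apply item 2 of Theorem 1 to $f(x)=-\langle w,x\rangle$.

Otherwise there is $w\in C_a(x^*)\setminus K(x^*)$, the limit of vectors $w^k=\nabla c(x^k)y^k+\nu^k$ as in Definition 4. If $x^k=x^*$ infinitely often, then $y^k$ and $\nu^k$ are bounded along those indices, and taking limits gives $w\in K(x^*)$. So, passing to a subsequence, $d_k=\|x^k-x^*\|$ satisfies $0<d_{k+1}\le d_k/4$.

Let $\chi$ be a smooth function supported in the unit ball and equal to $1$ near the origin. Define

$$f(x)=-\langle w,x\rangle-\sum_k\chi\Big(\frac{2(x-x^k)}{d_k}\Big)\langle w^k-w,\,x-x^k\rangle.$$

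The terms of the sum have pairwise disjoint supports, none containing $x^*$. The $k$th term has $C^1$ norm $O(\|w^k-w\|)$, which tends to zero. Hence $f$ is $C^1$, with $\nabla f(x^*)=-w$ and $\nabla f(x^k)=-w^k$. In particular, $x^*$ is not KKT.

For this objective $v^k=-\nu^k/\delta_k$. Since $P_X(z^k+\nu^k/\delta_k)=z^k$, nonexpansiveness gives $\pi_k\le2\|x^k-z^k\|$. Thus $\rho_k^a\pi_k\to0$. □

Recall that $x^*$ is *quasi-normal* if there are no $y\in Y\setminus\{0\}$ and $x^k\to x^*$ in $X$ such that $-\nabla c(x^*)y\in N_X(x^*)$ and $y_ic_i(x^k)>0$ for all $k$ whenever $y_i\ne0$.

**Corollary 1.** *Condition* CQ(0) *is equivalent to "*PLI(0) *or $K(x^*)=\mathbb R^n$", and it is implied by (1). Moreover,* CQ($a$) *implies* CQ($a'$) *for $a\le a'\le1$.*

*Proof.* Under PLI(0), every Scaled-AL(0) point is KKT by Theorem 1 and Lemma 1, so CQ(0) holds by Theorem 2. This gives the equivalence. Scaled-AL($a'$) points are Scaled-AL($a$), so Theorem 2 also gives the last claim.

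If PLI(0) fails, take $x^k\to x^*$ in $X\setminus\Omega$ with $\pi(x^k,\nabla r(x^k))\to0$. Any accumulation point $y$ of the unit vectors $P_Y(c(x^k))/r_k$, together with a tail of the corresponding subsequence, violates quasi-normality. □

We next show that PLI($1/2$) is automatic under each of the following hypotheses at $x^*\in\Omega$.

- **(H1) Definable constraints.** For some closed ball $U$ centered at $x^*$, the set $X\cap U$ and the map $c|_U$ are definable in an o-minimal expansion of the real field.
- **(H2) Convex constraints.** The map $h$ is affine and each $g_j$ is convex.
- **(H3) Error bound.** There is $\kappa>0$ with $\operatorname{dist}(x,\Omega)\le\kappa\,r(x)$ for all $x\in X$ near $x^*$.

Hypotheses (H1) and (H2) are not CQs. For instance, (H1) holds whenever $c$ is real analytic and $X$ is semialgebraic.

We use two facts from [15, Section 4]. By *curve selection*, a point in the closure of a definable set is the limit, as $t\downarrow0$, of a definable curve in that set. By *monotonicity*, a definable function on $(0,t_0)$ is, for small $t$, of class $C^1$ and either constant or strictly monotone. Arguing along curves is the classical route to Łojasiewicz inequalities [17]. Those inequalities do not apply directly here, since $\pi(x,v)$ can be far smaller than $\operatorname{dist}(-v,N_X(x))$.

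**Theorem 3.** *Assume (H1), (H2) or (H3) at $x^*$. Let $x^k\to x^*$ in $X\setminus\Omega$, and let $v^k$ be any vectors with $v^k=\nabla r(x^k)+O(r_k)$. Under (H3), $v^k=\nabla r(x^k)+o(1)$ is enough. If $\pi(x^k,v^k)\le\theta r_k$ for all $k$, then*

$$\theta\,\|\nabla c(x^*)\|\ge1.$$

*In particular,* PLI($a$) *holds at $x^*$ for every $a\ge1/2$.*

*Proof.* *Cases (H2) and (H3).* Let $q^k=P_Y(c(x^k))/r_k$. Then $\langle q^k,c(x^k)-c(u)\rangle\ge r_k$ for every $u\in\Omega$.

Under (H2), take $u^k=x^*$ and use the convexity of $\langle q^k,c(\cdot)\rangle$. Under (H3), let $u^k$ be a point of $\Omega$ nearest to $x^k$. Then $\|x^k-u^k\|\le\kappa r_k$, and so $c(x^k)-c(u^k)=\nabla c(x^k)^T(x^k-u^k)+o(r_k)$. In both cases,

$$\langle\nabla r(x^k),x^k-u^k\rangle\ge r_k-o(r_k), \tag{7}$$

and $\langle v^k-\nabla r(x^k),x^k-u^k\rangle=o(r_k)$. Now (3) yields $r_k-o(r_k)\le\theta r_k(\|\nabla c(x^*)\|+o(1))$, as required.

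*Case (H1).* Choose $M$ with $\|v^k-\nabla r(x^k)\|\le Mr_k$. Let $S$ be the definable set of triples $(x,z,v)$ such that $x,z\in X\cap\operatorname{int}U$, $r(x)>0$ and

$$x-z-v\in N_X(z),\qquad\|x-z\|\le\theta r(x),\qquad\|v-\nabla r(x)\|\le Mr(x).$$

It contains $(x^k,P_X(x^k-v^k),v^k)$ for large $k$, so its closure contains a point $(x^*,x^*,v^*)$. Select a definable curve $(x(t),z(t),v(t))$ in $S$ tending to this point. By monotonicity we may reparametrize it so that $r(x(t))=t$, and assume it is $C^1$. Put $e=x-z$ and $\nu=e-v\in N_X(z)$.

Every bounded definable function $\xi$ satisfies $t\xi'(t)\to0$. Indeed, $t\xi'(t)$ has a limit in $[-\infty,\infty]$ by monotonicity, and a nonzero limit would make $\xi$ unbounded. Applying this to the components of $x(t)$ and $e(t)/t$, we get

$$t\|x'\|\to0,\qquad\|e'\|=\|e/t+t\,(e/t)'\|\le\theta+o(1).$$

The function $s\mapsto\langle\nu(t),z(s)\rangle$ is maximal at $s=t$, so $\langle\nu,z'\rangle=0$. Differentiating $r(x(t))=t$ therefore gives

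$$1=\langle\nabla r(x)-v+e,\,x'\rangle-\langle\nu,e'\rangle\le(M+\theta)\,t\|x'\|+\|\nu\|\,\|e'\|.$$

Since $\|\nu\|\le\|\nabla c(x^*)\|+o(1)$, letting $t\downarrow0$ proves the inequality.

Finally, the choice $v^k=\nabla r(x^k)$ shows that PLI($1/2$) holds with any $\sigma>0$ such that $\sigma\|\nabla c(x^*)\|<1$. It implies PLI($a$) for $a\ge1/2$. □

Under any of these hypotheses, then, CQ($a$) reduces to $a$-regularity for $a\ge1/2$. We end the section by examining that condition under (H2) and (H3).

**Theorem 4.** *Let $x^*\in\Omega$.*

1. *Assume (H2) and $a\ge1/2$. If $x^*$ is Scaled-AL($a$), then $-\nabla f(x^*)\in N_\Omega(x^*)$; in particular, $x^*$ is a global minimizer when $f$ is convex. Moreover,* CQ($a$) *is equivalent to Guignard's condition $N_\Omega(x^*)=K(x^*)$.*
2. *Assume (H3). Then* CQ(1) *holds. If $\nabla c$ is also Hölder continuous near $x^*$ with exponent $\alpha\in(0,1]$, then* CQ($a$) *holds for every*
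$$a\ge a_\alpha:=\frac{1+\alpha}{1+2\alpha}.$$

*Proof.* Take a Scaled-AL($a$) sequence for an arbitrary objective. By Lemma 1 we may assume $\delta_k\to\infty$, since otherwise $x^*$ is KKT, and $K(x^*)\subset N_\Omega(x^*)$ under (H2). For large $k$ and all $u$ in a fixed bounded subset of $\Omega$, Lemma 1 and (3) give

$$\langle y^k,c(x^k)-c(u)\rangle\ge0,\qquad\langle\nabla_xL(x^k,y^k),x^k-u\rangle\le O(\delta_k\pi_k). \tag{8}$$

*Item 1.* By Theorems 1 and 3, $\delta_k\pi_k\to0$. Convexity and the first part of (8) give $\langle\nabla c(x^k)y^k,x^k-u\rangle\ge0$. The second part then yields $\langle\nabla f(x^*),x^*-u\rangle\le0$ for all $u\in\Omega$.

Hence Guignard's condition implies CQ($a$), by Theorem 2. Conversely, let $w\in N_\Omega(x^*)$. Then $x^*$ is a strict minimizer of $-\langle w,x\rangle+\|x-x^*\|^2$ on $\Omega$, so it is Scaled-AL($a$) for this objective. Thus CQ($a$) forces $w\in K(x^*)$.

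*Item 2.* By Theorem 2, it suffices to show that $x^*$ is KKT. Lemma 1 and Theorem 3 give $r_k=O(\pi_k)$. Hence $\pi_k>0$ for large $k$, and $\delta_k=O(\rho_k\pi_k)$. For $a=1$ this contradicts $\delta_k\to\infty$, and we are done.

In the Hölder case put $s_k=\pi_k^{1/(1+\alpha)}$. Then $\delta_ks_k^\alpha=O(\rho_k\pi_k^{1/a_\alpha})\to0$, so

$$\delta_k\pi_k=\delta_ks_k^{1+\alpha}=o(s_k),\qquad\operatorname{dist}(x^k,\Omega)=O(\pi_k)=o(s_k).$$

Let $u^k$ minimize over $\Omega$ the function

$$\phi_k(u)=\langle\nabla f(x^k),u-x^k\rangle+\frac{\|u-x^k\|^2}{2s_k}.$$

Comparison with a point of $\Omega$ nearest to $x^k$ gives $\phi_k(u^k)\le o(s_k)$. This implies $\|u^k-x^k\|=O(s_k)$. By Hölder continuity and the first part of (8),

$$\langle\nabla c(x^k)y^k,x^k-u^k\rangle\ge-O(\delta_ks_k^{1+\alpha})=-o(s_k).$$

The second part of (8) now gives $\langle\nabla f(x^k),x^k-u^k\rangle\le o(s_k)$. Adding this to $\phi_k(u^k)\le o(s_k)$, we find $\|u^k-x^k\|=o(s_k)$. Therefore $u^k\to x^*$ and $\nabla\phi_k(u^k)\to\nabla f(x^*)$.

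We finish with Clarke's exact penalty argument [13]. Fix $\ell>\|\nabla f(x^*)\|$. For large $k$, the function $\phi_k$ is $\ell$-Lipschitz near $u^k$, and the error bound holds near $u^k$. So $u^k$ locally minimizes $\phi_k+\ell\kappa r$ on $X$. We have $r=\max\{\langle y,c(\cdot)\rangle\mid y\in Y,\ \|y\|\le1\}$. The first-order condition thus provides $\tilde y^k\in Y$ with

$$\|\tilde y^k\|\le\ell\kappa,\qquad\langle\tilde y^k,c(u^k)\rangle=0,\qquad-\nabla\phi_k(u^k)-\nabla c(u^k)\tilde y^k\in N_X(u^k).$$

Passing to the limit along a subsequence shows that $x^*$ is KKT. □

When $X=\mathbb R^n$, inequality (7) shows that (H3) already implies PLI(0). The restriction on $a$ in item 2 is therefore caused by the abstract set.

## 3 Safeguarded PHR augmented Lagrangian method with scaled inner and outer tests

The Powell-Hestenes-Rockafellar (PHR) augmented Lagrangian is

$$L_{\rho,\bar y}(x)=f(x)+\frac1{2\rho}\|P_Y(\bar y+\rho c(x))\|^2.$$

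In the notation (4), $\nabla L_{\rho_k,\bar y^k}(x^k)=\nabla_xL(x^k,y^k)$.

> **Algorithm 1.** Fix a compact box $\bar Y\subset Y$, numbers $\tau\in(0,1)$, $\gamma>1$, $\rho_0>0$, and tolerances $\varepsilon_{\rm opt},\varepsilon_V>0$. For $k=0,1,\dots$:
>
> **Step 1 (Subproblem).** Choose $\bar y^k=(\bar\lambda^k,\bar\mu^k)\in\bar Y$ and $\varepsilon_k>0$. Find an approximate stationary point $x^k\in X$ of $L_{\rho_k,\bar y^k}$ on $X$, in the sense that $\pi_k\le\varepsilon_k$.
>
> **Step 2 (Stopping test).** Let $W_k=\|(h(x^k),\min\{-g(x^k),\mu^k\})\|$. Stop if $\pi_k\le\varepsilon_{\rm opt}$ and $W_k\le\varepsilon_V$.
>
> **Step 3 (Penalty update).** Let $V_k=\|(h(x^k),\min\{-g(x^k),\bar\mu^k/\rho_k\})\|$. If $k>0$ and $V_k\le\tau V_{k-1}$, keep $\rho_{k+1}=\rho_k$. Otherwise choose $\rho_{k+1}\ge\gamma\rho_k$.

The *standard updates* take $\bar y^{k+1}=P_{\bar Y}(y^k)$ and increase the penalty parameter by exactly the factor $\gamma$. Step 1 is scaled, as in [11]. By (2), it also accepts every point that passes the non-scaled test $\pi(x^k,\nabla_xL(x^k,y^k))\le\varepsilon_k$. Up to the choice of norms, the algorithm of [6] is thus a special case.

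Let $D=\max_{\bar y\in\bar Y}\|\bar y\|$. Then

$$r_k\le W_k\le V_k\le r_k+D/\rho_k. \tag{9}$$

Indeed, if $g_j(x^k)\ge0$, both minima equal $-g_j(x^k)$. If $g_j(x^k)<0$, then either $\mu_j^k=0$ or $-g_j(x^k)<\bar\mu_j^k/\rho_k$, so the first minimum lies between zero and the second.

**Theorem 5.** *Let $a\in[0,1]$, and run Algorithm 1 without Step 2 and with $\rho_k^a\varepsilon_k\to0$. Let $x^*$ be a feasible limit of a subsequence of $\{x^k\}$. Then $x^*$ is Scaled-AL($a$), and it is KKT under* CQ($a$). *Under* PLI($a$), *the non-scaled residual tends to zero along the subsequence.*

*Conversely, if* CQ($a$) *fails at some $x^*\in\Omega$, there are a $C^1$ objective, parameters $\bar Y$ and $\rho_0$, and such a run converging to $x^*$, with $x^*$ not KKT.*

*Proof.* If $\rho_k\to\infty$, the subsequence is a Scaled-AL($a$) sequence, and Theorems 1 and 2 apply. Otherwise $\rho_k$ is eventually constant. Then $V_k\to0$, and $W_k\to0$ by (9). Along the subsequence $y^k$ is bounded, so the non-scaled residual vanishes by (2). Thus $x^*$ is KKT, and hence Scaled-AL($a$).

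For the converse, take the objective and a Scaled-AL($a$) sequence given by Theorem 2, indexed by $j$. By Lemma 1, after passing to a subsequence, $r_j>0$ and $\rho_{j+1}\ge\gamma\rho_j$. Let $\bar Y$ contain all $\bar y^j$, and start from the first term. In Step 1 use the $j$th term, with tolerance $\pi_j+\rho_j^{-2}$. If Step 3 asks for an increase, move to term $j+1$. If not, repeat term $j$; then $V_k=V_{k-1}>0$, which forces an increase. This is the required run. □

With the standard updates, $\rho_k\le\gamma^k\rho_0$, so the tolerances can be fixed in advance. For $\gamma=10$, the choice $\varepsilon_k=4^{-k}$ has order $1/2$, and $\varepsilon_k=5^{-k}$ has order $2/3$.

In practice, subproblem tolerances are not driven below $\varepsilon_{\rm opt}$. The next result allows $\varepsilon_k\equiv\varepsilon_{\rm opt}$ and assumes no relation between $\varepsilon_k$ and $\rho_k$.

**Theorem 6.** *Let $B\subset X$ be a compact set meeting $\Omega$. Assume that $\pi(x,\nabla r(x))>0$ on $B\setminus\Omega$, and that one of (H1)–(H3) holds at each point of $B\cap\Omega$. Fix $\bar Y,\tau,\gamma,\rho_0$ and $\theta>0$ such that*

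$$\theta\Lambda<1,\qquad\text{where }\Lambda=\max_{x\in B\cap\Omega}\|\nabla c(x)\|.$$

*Consider the runs of Algorithm 1 with iterates in $B$, penalty increases by exactly the factor $\gamma$, and*

$$\varepsilon_V=t,\qquad\varepsilon_k\le\varepsilon_{\rm opt}\le\theta t.$$

*For small $t$, all these runs stop. Their final values $\hat x,\hat y,\hat\rho$ satisfy, uniformly as $t\downarrow0$,*

$$\hat\rho=o(t^{-2}),\qquad\|\hat y\|=o(t^{-1}),\qquad\pi(\hat x,\nabla_xL(\hat x,\hat y))\to0.$$

*Every accumulation point of the outputs as $t\downarrow0$ is Scaled-AL($1/2$).*

*If (H3) holds at every point of $B\cap\Omega$, then $\hat\rho=O(t^{-1})$, $\hat y=O(1)$, the non-scaled residual is $O(\varepsilon_{\rm opt})$, and those accumulation points are KKT.*

*Proof.* Let $R(t)\in[0,\infty]$ be the supremum of $\rho_k$ over all non-final iterations of all these runs. At such an iteration $W_k>t$, because the optimality test in Step 2 always holds.

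We claim that $t^2R(t)\to0$. Otherwise there are $\eta>0$, $t_j\to0$ and non-final iterates, which we index by $j$, with $\rho_jt_j^2\ge\eta$ and $x^j\to\bar x\in B$. In particular $\rho_jt_j\to\infty$, so (9) gives

$$r_j>t_j-D/\rho_j=(1-o(1))\,t_j.$$

Hence $\rho_jr_j\to\infty$. Fix $\theta'>\theta$ with $\theta'\Lambda<1$. By Lemma 1, for large $j$,

$$v^j=\nabla r(x^j)+O\big(1/(\rho_jr_j)\big),\qquad\pi_j\le\theta t_j\le\theta'r_j. \tag{10}$$

If $\bar x\notin\Omega$, then (10) gives $\pi(\bar x,\nabla r(\bar x))=0$, which is excluded. So $\bar x\in\Omega$. Since $\rho_jr_j^2\ge\eta/2$ for large $j$, the error term in (10) is $O(r_j)$. Theorem 3 now gives $\theta'\Lambda\ge1$, a contradiction.

Thus $R(t)<\infty$ for small $t$. An infinite run would then have bounded penalty parameters, so $W_k\le V_k\to0$, contradicting $W_k>t$. Every run therefore stops. At the final iterate, with $\hat\delta$ and $\hat\pi$ as in (4),

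$$\hat\rho\le\max\{\rho_0,\gamma R(t)\},\qquad r(\hat x)\le t,\qquad\hat\delta\le1+D+\hat\rho t. \tag{11}$$

Since $\hat\pi\le\theta t$, we get $\hat\delta\hat\pi\to0$ and $\hat\rho^{1/2}\hat\pi\to0$. With (2) and (11), this proves the three estimates.

Consider a convergent sequence of outputs with $t\to0$. Its limit is feasible. If $\hat\rho$ is unbounded, a subsequence is Scaled-AL($1/2$). Otherwise $\hat y$ is bounded, and the tests in Step 2 show that the limit is KKT, hence Scaled-AL($1/2$).

Finally, let (H3) hold throughout $B\cap\Omega$, and suppose that $tR(t)$ is unbounded as $t\downarrow0$. Then we can select non-final iterates with $\rho_jt_j\to\infty$. This again gives (10), with error term $o(1)$, which under (H3) is enough to contradict Theorem 3. So $R(t)=O(1/t)$, and the remaining claims follow from (11) and (2). □

The assumption on $B\setminus\Omega$ excludes infeasible stationary points of the infeasibility. It holds automatically for convex constraints. If Algorithm 1 and $\delta_k$ use supremum norms, as in [6], the same proof works when $\sqrt n\,\theta\Lambda<1$.

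## 4 Examples

The first example shows that CQ($1/2$) covers problems beyond the error bound. It also shows that the order $1/2$ cannot be lowered for polynomial constraints.

**Example 1.** Let $X=\mathbb R^2$, $x^*=0$ and

$$h(x)=\varphi(x_1),\qquad g(x)=(-x_2,\ x_1-x_2^3,\ -x_1),$$

where $\varphi(t)=t^N$ and $N\ge2$. Then $\Omega=\{0\}\times\mathbb R_+$ and $K(0)=\{w\mid w_2\le0\}$. The second component of $\nabla c(x)y$ is $-\mu_1-3\mu_2x_2^2\le0$, so the origin is $a$-regular for every $a$. By Theorem 3, CQ($1/2$) holds.

At $x=(t,t^{1/3})$ with $t>0$, we have

$$\operatorname{dist}(x,\Omega)=t,\qquad r(x)=t^N,\qquad\pi(x,\nabla r(x))=|\varphi'(t)|=N\,r(x)^{1-1/N}.$$

So the error bound fails, and CQ($a$) fails for $a<(N-1)/(2N-1)$. In particular (1) fails. The bound on $a$ tends to $1/2$ as $N\to\infty$.

Now take instead the $C^\infty$ function $\varphi(t)=e^{-1/t^2}(2+\sin t^{-4})$, with $\varphi(0)=0$. Its derivative vanishes at positive points tending to zero, so CQ($a$) holds only for $a=1$. Smoothness alone cannot replace (H1)–(H3).

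The second example shows that the order $a_\alpha$ in Theorem 4 is optimal, even for the non-scaled method with standard updates.

**Example 2.** Let $\alpha\in(0,1]$, $\eta>0$ and

$$X=[0,1]\times[-1,1],\qquad f(x)=\eta x_2,\qquad g(x)=x_1-|x_2|^{1+\alpha}.$$

Decreasing $x_1$ by $r(x)$ restores feasibility, so (H3) holds with $\kappa=1$. Since $K(0)=\mathbb R\times\{0\}$, the origin is not KKT.

Let $\bar Y=[0,M]$ and $\bar\mu^0=M$. For $\rho\ge\rho_0$, let $t>0$ solve

$$(1+\alpha)\,t^\alpha\,(M+\rho t^{1+\alpha})=\eta,$$

and put $x(\rho)=(2t^{1+\alpha},t)$. Then $t\le(\eta/\rho)^{1/(1+2\alpha)}$, so $x(\rho)\in X$ if $\eta$ is small. At this point $\mu=M+\rho t^{1+\alpha}$ and $\nabla_xL=(\mu,0)$. The non-scaled residual is therefore at most

$$2t^{1+\alpha}\le2(\eta/\rho)^{a_\alpha}.$$

Thus $x^k=x(\rho_k)$, with $\bar\mu^k=M$, is a run with standard updates, no stopping test and $\varepsilon_k=2(\eta/\rho_k)^{a_\alpha}$. A repeated penalty parameter repeats $V_k>0$, so $\rho_k\to\infty$ and $x^k\to0$. Hence $\varepsilon_k=o(\rho_k^{-a_\alpha})$ cannot be relaxed to $\varepsilon_k=O(\rho_k^{-a_\alpha})$. For $\alpha=1$ the constraint is quadratic and $a_\alpha=2/3$.

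The last example concerns convex problems and the constant in Theorem 6.

**Example 3.** Let

$$X=B=[0,1]\times[-1,1],\qquad f(x)=x_2,\qquad g(x)=x_1+x_1^2.$$

All of (H1)–(H3) hold, $\Lambda=1$, and the only minimizer is $(0,-1)$. At a point $(s,0)\in X$, the scaled residual is at most $\|(s,1/\delta)\|$, and $\delta\ge\rho s$.

The choice $s=\rho^{-1/2}$ gives a residual of at most $\sqrt2\,\rho^{-1/2}$. So the origin is Scaled-AL($a$) for every $a<1/2$, and the order in item 1 of Theorem 4 is optimal.

Now take $\varepsilon_k=\varepsilon_{\rm opt}=\varepsilon_V=t\le1$, which corresponds to $\theta\Lambda=1$. The point $(t,-1)$ passes Step 1 for every $\rho$, but fails Step 2 because $r=t+t^2>t$. Repeating it makes $\rho$ as large as we wish. Once $\rho\ge4/t^2$, the point $(t/2,0)$ passes both steps. These outputs have non-scaled residual at least $1$ and converge to the origin. Theorem 6 therefore fails when $\theta\Lambda=1$.

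## 5 Conclusions

Scaled stopping criteria have been justified by proving that the multiplier estimates stay bounded. What is actually needed is that the estimates grow more slowly than the scaled residual decays. For tolerances of order $a$, the projected Łojasiewicz inequality guarantees this. Where it fails, the scaled condition holds for every objective. This dichotomy gives the weakest CQ for each order.

For definable or convex constraints, order $1/2$ makes the non-scaled residual vanish at feasible limit points. In the convex case the method then needs only Guignard's condition. With an abstract set, the error bound gives KKT limit points from order $2/3$ on when the constraint gradients are Lipschitz, and in general not at lower orders.

For implementations, Theorem 6 and Example 3 suggest taking the scaled optimality tolerance strictly below the feasibility tolerance divided by the norm of the constraint Jacobian. The examples use the worst iterates that the tests allow. We have not studied how often a particular subproblem solver produces them, and we report no numerical experiments.
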